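\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A quadratic lower bound for computing several largest eigenvalues of a skew-symmetric matrix by inexact vector operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
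In exact arithmetic, skew-symmetric Lanczos bidiagonalization finds the spectrum of an $n\times n$ skew-symmetric matrix with simple eigenvalues from $O(n)$ matrix-vector products and inner products. We prove that no algorithm built from such operations retains this cost when they are inexact. An algorithm may be randomized, store any number of vectors, and form exact linear combinations free of charge. Its products and inner products act on vectors of norm at most one and carry independent Gaussian errors of size $\eps$. Fix $0<\gamma\le1$, let $\delta=\eps^\gamma\le n^{-100}$, and let $k\le n/4$ be large. Then computing the $k$ largest conjugate eigenvalue pairs to accuracy $\delta$ takes $\Omega(\gamma^3k^2)$ products and inner products in the worst case. If also $\log(1/\eps)\le k^{1/5}$, then $\Omega(\gamma^3k^2)$ inner products are needed even when $\delta^{-1/100}$ products are allowed. For $k$ proportional to $n$ and $\delta\ge n^2\eps$, the order $n^2$ is attained. A quadratic bound on the total number of vector operations follows in the normwise model of rounding errors, whatever reorthogonalization strategy is used. The lower bounds also hold for symmetric matrices.
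\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A\in\R^{n\times n}$ satisfy $A^T=-A$ and $\|A\|\le1$. Apart from one extra zero when $n$ is odd, its eigenvalues are
\[
\pm\mi\sigma_1,\ \pm\mi\sigma_2,\ \dots,\qquad \sigma_1\ge\sigma_2\ge\dots\ge0 .
\]
We study the cost of computing $\sigma_1,\dots,\sigma_k$ from products with $A$, inner products and linear combinations of vectors.

Huang and Jia \cite{HJ} proposed the skew-symmetric Lanczos bidiagonalization (SSLBD) method for this problem. In exact arithmetic it uses one inner product for each product with $A$. In finite precision they observed repeated copies of converged singular values and delayed convergence. Their remedy is a partial reorthogonalization that keeps the left and right Lanczos vectors semi-orthogonal and semi-biorthogonal. Its purpose is to recover the behavior of exact arithmetic without paying for full reorthogonalization, whose cost is quadratic in the number of steps.

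The same purpose has guided much work since Paige's analysis of the symmetric Lanczos process \cite{Paige}. Parlett and Scott \cite{PS}, Simon \cite{Simon} and Larsen \cite{Larsen} orthogonalize only when an estimate calls for it. Cullum and Willoughby \cite{CW} do not reorthogonalize and spend more products instead. Can one of these devices, or some other one, be guaranteed to bring the cost back to nearly linear?

The existing theory does not decide this. The analyses in \cite{Chen,Greenbaum,Paige} concern particular recurrences. Lower bounds for general algorithms, such as \cite{BHSW,DEM}, count exact products and therefore cannot exceed $n$. Quadratic bounds are known for queries $x^TAy$ with explicitly given $x$ and $y$ \cite{RWZ}, but that model cannot feed one product into the next, as Krylov methods do. The closest result known to us is due to Musco, Musco and Sidford \cite[Theorem~3]{MMS}. They construct a spectrum on many scales for which a polynomial approximating $1/x$ on tiny intervals around the eigenvalues must have very high degree. They point out that this limits Greenbaum's bound \cite{Greenbaum} and is not a lower bound for algorithms.

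We answer the question in the negative. Suppose that products and inner products act on vectors of norm at most one and have independent Gaussian errors of size $\eps$. Suppose also that a fixed fraction $\gamma$ of the available digits is wanted, so that the target accuracy is $\delta=\eps^\gamma$. For $\delta\le n^{-100}$ and large $k\le n/4$, we construct matrices on which exact SSLBD needs $O(k)$ operations while every inexact algorithm needs $\Omega(\gamma^3k^2)$. If $\log(1/\eps)\le k^{1/5}$, the bound applies to the inner products alone, unless the number of products is exponential in the number of wanted digits. In particular, computing the whole spectrum then takes as many inner products, up to a constant factor, as reading all the entries of $A$. These are asymptotic worst-case results, and we have not optimized the constants.

The proof has two parts. First, we place the wanted eigenvalues in a narrow cluster. Resolving the cluster amplifies the errors along the remaining eigenvectors, and these errors can be cancelled only with information obtained from inner products. The idea behind this step comes from the data-rate theorem of control theory \cite{NE}, and the use of many spectral scales follows \cite{MMS}. Second, we hide two integer vectors at the opposite ends of a block tridiagonal matrix whose spectrum determines their scalar product. The first part implies that too little information crosses the middle of this matrix. Separating two inputs by a long path is a known device in distributed computing \cite{DS}, and the last estimate is a form of the inner product bound of Chor and Goldreich \cite{CG}.

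Section~\ref{sec:prelim} defines the model. Section~\ref{sec:family} constructs the test matrices. Section~\ref{sec:stab} bounds the amplification that an algorithm can sustain. Section~\ref{sec:lower} proves the main result, Theorem~\ref{thm:main}, and transfers it to rounding errors. Section~\ref{sec:sharp} discusses sharpness, and Section~\ref{sec:concl} concludes the paper.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the 2-norm and the Frobenius norm, $M^H$ for the conjugate transpose, and $\chi_p$ for the Chebyshev polynomial of the first kind of degree $p$. Logarithms are natural, and $\log^+t=\max\{0,\log t\}$.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}\label{def:model}
A \emph{vector algorithm at noise level $\eps$} has two operations.
\begin{itemize}
\item A \emph{product} with operand $x$ stores the vector $Ax+\eps g$, where $g\sim\mathcal N(0,I_n)$.
\item An \emph{inner product} with operands $x,y$ returns the \emph{answer} $x^Ty+\eps g$, where $g\sim\mathcal N(0,1)$.
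\end{itemize}
All errors are independent. An operand is an explicitly given vector of $\R^n$ plus a linear combination of the stored vectors. The choice of operations, explicit vectors and coefficients, and the output $\theta_1,\dots,\theta_k$, are arbitrary measurable functions of a random seed and the earlier answers. A run \emph{succeeds} if every operand has norm at most one and $|\theta_j-\sigma_j|\le\delta$ for $j=1,\dots,k$.
\end{definition}

Scalar work, storage, starting vectors and linear combinations are free and exact. An entry of a stored vector can be read by an inner product with a coordinate vector. The bound on the operands fixes the scale against which errors are measured; Corollary~\ref{cor:fl} treats relative errors without it. After scaling, the model contains single-vector and block Lanczos methods with any reorthogonalization, restarting or polynomial filtering.

Let $\cS(n,k,\delta)$ be the set of skew-symmetric $A\in\R^{n\times n}$ with $\|A\|\le1$ and rank at most $4k$ whose nonzero eigenvalues are simple and lie at distance at least $\delta^{2/3}$ from each other and from zero. The gaps are thus much larger than the target accuracy.

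\begin{proposition}\label{prop:exact}
If $\eps=0$, then SSLBD with a uniformly random unit starting vector finds all nonzero eigenvalues of any $A\in\cS(n,k,\delta)$ with probability one. It uses at most $4k+1$ products and $4k+1$ inner products.
\end{proposition}

\begin{proof}
Up to signs, the right and left Lanczos vectors of \cite{HJ} are the odd and even terms of
\[
\beta_jw_{j+1}=Aw_j+\beta_{j-1}w_{j-1},\qquad \beta_0=0,
\]
where $\beta_j$ is the norm of the right-hand side. The $w_j$ are orthonormal, and the process stops when their span is invariant. This span has dimension at most $4k+1$. With probability one it contains the real eigenplane of every nonzero eigenvalue pair. On it, $A$ is represented by the skew-symmetric tridiagonal matrix with subdiagonal entries $\beta_j$.
\end{proof}

We use three classical facts.
\begin{itemize}
\item[(F1)] (Bernstein's inequality \cite{DL}.) A vector-valued polynomial of degree at most $N$ with norm at most $M$ on $[-x_0,x_0]$ has norm at most $Me^{N|z|/x_0}$ at every $z\in\mathbb C$.
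\item[(F2)] (Matrix Fej\'er--Riesz theorem \cite{DR}.) A matrix trigonometric polynomial that is positive definite on $|z|=1$ equals $V(z)^HV(z)$ there, where $V$ is a square matrix polynomial invertible on $|z|\le1$.
\item[(F3)] (Gaussian integral.) If $g$ is a standard Gaussian row vector, then for any fixed $y$ and $M$,
\[
\EE\exp\bigl(-\|y+gM\|^2/2\bigr)\le\det(I+M^TM)^{-1/2}.
\]
\end{itemize}

Until the end of Section~\ref{sec:main} we assume
\begin{equation}\label{eq:standing}
0<\gamma\le1,\qquad n\ge4k,\qquad \delta=\eps^\gamma\le n^{-100},
\end{equation}
and that $k$ exceeds a constant depending only on $\gamma$. Put $b=\log(1/\eps)$ and $c=10^{-7}$. We fix an algorithm that uses at most $K\le c\gamma^3k^2$ inner products and at most $T$ products, where one of the following holds:
\begin{equation}\label{eq:cases}
\text{(a)}\ \ T\le c\gamma^3k^2;\qquad\qquad
\text{(b)}\ \ T\le\delta^{-1/100}\ \text{ and }\ b\le k^{1/5}.
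\end{equation}

\section{A family of test matrices}\label{sec:family}

The test matrices have the form
\begin{equation}\label{eq:A}
A=\diag\left\{\begin{bmatrix}0&S\\-S&0\end{bmatrix},\,0\right\},\qquad
S=\tfrac12I+\Lambda,\qquad
\Lambda=\diag\{\Lambda_{\cW},\,\Delta B\},\qquad \Delta=\delta^{1/2}.
\end{equation}
Here $\Lambda_{\cW}$ is a fixed diagonal matrix whose entries form a set $\cW\subset[-1/4,0)$. The symmetric matrix $B$ has $\|B\|\le1$ and produces the wanted cluster.

\subsection{The outer eigenvalues}

In the two cases of \eqref{eq:cases}, set
\[
\text{(a)}\ \ J=1,\quad N=\lfloor6c\gamma^3k^2\rfloor;\qquad
\text{(b)}\ \ J=\left\lceil\frac{\log(1/\delta)}{25\log k}\right\rceil,\quad N=\lfloor\delta^{-1/50}\rfloor .
\]
In both cases $2T+4K\le N\le\delta^{-1/50}$. Put $p=\lfloor k/(2J)\rfloor$, $p_1=\lfloor k/2\rfloor$, and $p_j=p$ for $2\le j\le J$. Let $\cW$ be the union of the sets
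\[
\cW_j=\left\{-a_j\Big/\sin^2\frac{(2i-1)\pi}{4p_j}\ :\ 1\le i\le p_j\right\},\qquad
a_j=\frac{k^{-5(J-j)}}{16k^2},\qquad 1\le j\le J .
\]
The squared sines are at least $1/(4k^2)$, so $\cW_j\subset[-4k^2a_j,-a_j]$. These intervals are disjoint, and $|\cW|\le k$. Define
\[
\eps_0=\frac{\eps}{\sqrt N},\qquad \rho=\frac{a_1}{16N^2},\qquad \eta=\frac2p\log\frac{4k^2}{\eps_0}.
\]
Then $a_1\ge\delta^{1/5}/(16k^2)$ and $2/k\le\eta\le4b/p$. In case (a) this gives $\eta\le9b/k$. In case (b) we have $J\le k^{1/5}$, so $\eta\le12k^{-3/5}\le k^{-1/2}\le p/p_1$ and $N\eta^J\le1$. Hence in both cases
\begin{equation}\label{eq:params}
\rho\ge\delta^{1/3},\qquad
\frac{\eta^{j-1}}{p_j}\le\frac1{p_1}\quad(1\le j\le J),\qquad
kN\eta^J\le54c\gamma^3k^2b+k .
\end{equation}

The values of a polynomial on $\cW$ control its values near zero, provided that its zeros avoid a thin strip. Its degree may be far larger than $|\cW|$.

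\begin{lemma}\label{lem:outer}
Let $f$ be a real polynomial of degree at most $2N$ such that $f\ge1$ on $\R$ and every zero $\zeta$ satisfies $|\operatorname{Im}\zeta|\ge\eps_0$. Then for real $|x|\le N\rho$,
\[
\log f(x)\le\frac1{p_1}\sum_{\lambda\in\cW}\log f(\lambda)+2N\eta^J+1 .
\]
\end{lemma}

\begin{proof}
Fix a zero $\zeta$ and put $\psi_j=p_j^{-1}\sum_{\lambda\in\cW_j}\log|1-\lambda/\zeta|$. We first show that
\begin{equation}\label{eq:onelayer}
\psi_j\ge-\eta/2 .
\end{equation}
Let $y_i$ be the zeros of $\chi=\chi_{p_j}$. The points of $\cW_j$ are $\lambda_i=-2a_j/(1-y_i)$. For $y=1+2a_j/\zeta$ we have $y-y_i=(1-y_i)(1-\lambda_i/\zeta)$. Since $\chi(1)=1$, it follows that $\prod_i(1-\lambda_i/\zeta)=\chi(y)$. The partial fraction expansion of $1/\chi$ and the bound $|\chi'(y_i)|\ge p_j$ give $|\chi(y)|\ge\min_i|y-y_i|$. Moreover,
\[
1-y_i\ge\frac1{2k^2},\qquad
\left|1-\frac{\lambda_i}{\zeta}\right|\ge\frac{|\zeta-\lambda_i|}{|\zeta-\lambda_i|+1}\ge\frac{\eps_0}2 .
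\]
Thus $|\chi(y)|\ge\eps_0/(4k^2)$, which proves \eqref{eq:onelayer}.

Next we show that
\begin{equation}\label{eq:alllayers}
\sum_{i=1}^J\eta^{i-1}\psi_i\ge-\eta^J .
\end{equation}
Let $j$ be the least index with $|\zeta|\le a_j/4$, and let $j=J+1$ if there is none. For $i\ge j$ we have $\psi_i\ge\log3>1$. For $i=j-1-l$ with $l\ge1$ and $\lambda\in\cW_i$, we have $|\lambda/\zeta|\le16k^{2-5l}\le1/2$, so $\psi_i\ge-32k^{2-5l}$. The terms with $i\le j-2$ therefore sum to at least
\[
-32k^2\eta^{j-2}\sum_{l\ge1}(\eta k^5)^{-l}\ge-\frac{64\,\eta^{j-1}}{\eta^2k^3}\ge-\frac{\eta^{j-1}}2 .
\]
By \eqref{eq:onelayer}, all terms with $i<j$ sum to at least $-\eta^{j-1}$. If $j\le J$, the term $i=j$ makes the total nonnegative. If $j=J+1$, we obtain \eqref{eq:alllayers} directly.

Put $w=\sum_{j=1}^J\eta^{j-1}\ge1$. For $|x|\le N\rho=a_1/(16N)$ we claim that
\[
\sum_{j=1}^J\frac{\eta^{j-1}}{p_j}\sum_{\lambda\in\cW_j}\log\frac{|\lambda-\zeta|}{|x-\zeta|}\ge-\eta^J-\frac w{2N}.
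\]
If $|\zeta|\ge a_1/8$, this follows from \eqref{eq:alllayers} and $|x-\zeta|\le(1+1/(2N))|\zeta|$. If $|\zeta|<a_1/8$, every logarithm is nonnegative. Summing over the zeros of $f$ gives
\[
w\log f(x)\le\sum_{j=1}^J\frac{\eta^{j-1}}{p_j}\sum_{\lambda\in\cW_j}\log f(\lambda)+2N\eta^J+w .
\]
Divide by $w$, and use $\log f\ge0$ and \eqref{eq:params}.
\end{proof}

\subsection{The cluster}

Put
\[
r=\lceil18/\gamma\rceil,\qquad d=\lfloor k/(2r)\rfloor,\qquad \nu=d(d-1)/2,
\]
and choose a prime $P$ with $\delta^{-1/8}\le P\le2\delta^{-1/8}$. For $\xi\in\{0,\dots,P-1\}^\nu$, let $M(\xi)$ be the symmetric $d\times d$ matrix with zero diagonal whose entries above the diagonal are those of $\xi/(k^4P)$. With $\Gamma=k^{-2}\diag\{1,\dots,d\}$, define the matrix of $2r\times2r$ blocks
\begin{equation}\label{eq:B}
B=B(\xi_1,\xi_2)=\begin{bmatrix}
\Gamma+M(\xi_1)&\frac14I\\
\frac14I&\Gamma&\ddots\\
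&\ddots&\ddots&\ddots\\
&&\ddots&\Gamma&\frac14I\\
&&&\frac14I&\Gamma+M(\xi_2)
\end{bmatrix}.
\end{equation}

\begin{lemma}\label{lem:cluster}
Every matrix \eqref{eq:A} with $B$ as in \eqref{eq:B} belongs to $\cS(n,k,\delta)$. There are integer-valued functions $F_0,F_1,F_2$ such that, whenever $|\theta_j-\sigma_j|\le\delta$ for all $j\le k$,
\begin{equation}\label{eq:decode}
\bigl|\xi_1^T\xi_2+F_1(\xi_1)+F_2(\xi_2)-F_0(\theta_1,\dots,\theta_k)\bigr|\le2 .
\end{equation}
\end{lemma}

\begin{proof}
The eigenvalues of $B_0=B(0,0)$ are $i/k^2+\frac12\cos(l\pi/(2r+1))$ for $1\le i\le d$ and $1\le l\le2r$. For large $k$ they are at least $k^{-2}$ apart. Since $\|B-B_0\|\le k^{-3}$, the eigenvalues of $B$ are at least $k^{-2}/2$ apart, and $\|B\|\le1$.

Consecutive squared sines in the definition of $\cW_j$ differ by $\sin(i\pi/p_j)\sin(\pi/(2p_j))\ge2/k^2$. Hence the points of $\cW$ are at least $2a_1/k^2$ apart, and their distance from the spectrum of $\Delta B$ is at least $a_1-\Delta$. By \eqref{eq:standing}, all eigenvalue gaps of $S$ exceed $\delta^{2/3}$. As $S$ has order at most $2k$ and spectrum in $[1/4,3/4]$, we get $A\in\cS(n,k,\delta)$.

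Write $B=B_0+M_1+M_2$, where $M_i$ contains only the corner block $M(\xi_i)$, and expand $\tr B^{4r}$. A word containing both $M_1$ and $M_2$ has zero trace unless at least $2r-1$ factors $B_0$ separate them in each cyclic direction. This leaves the $4r$ cyclic shifts of $M_1B_0^{2r-1}M_2B_0^{2r-1}$. The $(1,2r)$ block of $B_0^{2r-1}$ is $4^{1-2r}I$. Therefore, for some real functions $h_1,h_2$,
\[
\tr B^{4r}=h_1(\xi_1)+h_2(\xi_2)+\kappa\,\xi_1^T\xi_2,\qquad \kappa=\frac{8r\,4^{2-4r}}{k^8P^2}.
\]
The eigenvalues of $B$ are $(\sigma_j-\frac12)/\Delta$ for $j\le2rd$. Clip the numbers $(\theta_j-\frac12)/\Delta$, $j\le2rd$, to $[-1,1]$, and let $h_0$ be the sum of their $4r$th powers. Then
\[
|h_0-\tr B^{4r}|\le4rk\delta^{1/2}\le\kappa/2,
\]
because $P^{-2}\ge\delta^{1/4}/4$ and $k\le\delta^{-1/100}$. Take $F_i$ to be a nearest integer to $h_i/\kappa$.
\end{proof}

\section{A stability analysis}\label{sec:stab}

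We first write a run of the algorithm as one matrix equation. Split each operand as $(x',x'',x''')$ according to \eqref{eq:A}. Its exact product with $A$ is
\[
\bigl(\tfrac12x''+\Lambda x'',\ -\tfrac12x'-\Lambda x',\ 0\bigr).
\]
List the parts $x'$ and $x''$ of all operands, in order, as $x_1,\dots,x_N$. By adding zero operands we may assume that there are exactly $N$ of them and exactly $K$ inner products. Put $v_t=\Lambda x_t+\eps g_t$. If $x_t$ belongs to a product, $g_t$ is the corresponding part of its Gaussian error, with the appropriate sign. Otherwise $g_t$ is a new independent standard Gaussian vector.

By induction, $x_t$ is an explicit vector plus a linear combination of $v_1,\dots,v_{t-1}$. With $X=[x_1,\dots,x_N]$ and $G=[g_1,\dots,g_N]$, this reads
\begin{equation}\label{eq:run}
X=D+(\Lambda X+\eps G)C,
\end{equation}
where $C\in\R^{N\times N}$ is strictly upper triangular. The matrices $C$ and $D$ depend only on the seed and the $K$ answers. The entries of $G$ are independent standard Gaussians.

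Write the error of each inner product as the sum of two independent $\mathcal N(0,\eps^2/2)$ variables. Call a run \emph{regular} if all operands have norm at most one and these $2K$ variables lie in $[-1,1]$. By Chebyshev's inequality,
\begin{equation}\label{eq:regular}
\Pr\{\text{the run succeeds and is not regular}\}\le K\eps^2\le1/k .
\end{equation}
In a regular run, $\|X\|_F^2\le N$ and all answers lie in $[-3,3]$.

The propagation of errors at an eigenvalue is described by
\[
H(z)=C(I-zC)^{-1}=\sum_{i\ge0}z^iC^{i+1},\qquad
f(x)=\det\bigl(I+\eps_0^2H(x)^TH(x)\bigr).
\]

\begin{lemma}\label{lem:zeros}
For every strictly upper triangular $C\in\R^{N\times N}$, the function $f$ satisfies the hypotheses of Lemma~\ref{lem:outer}.
\end{lemma}

\begin{proof}
Clearly $f\ge1$ on $\R$. Since $\det(I-xC)=1$,
\[
f(x)=\det\bigl((I-xC)^T(I-xC)+\eps_0^2C^TC\bigr),
\]
a real polynomial of degree at most $2N$. If $f(\zeta)=0$, take a complex unit null vector $v$ of this matrix at $x=\zeta$. With $\alpha=\operatorname{Re}(v^HCv)$ and $\beta=\|Cv\|\ge|\alpha|$, we have
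\[
1-2\alpha\zeta+(\zeta^2+\eps_0^2)\beta^2=0 .
\]
Thus $\beta>0$, and $(\zeta-\alpha/\beta^2)^2=(\alpha^2-\beta^2)/\beta^4-\eps_0^2\le-\eps_0^2$. Hence $|\operatorname{Im}\zeta|\ge\eps_0$.
\end{proof}

The next lemma bounds the total amplification on $\cW$ by the number of digits that the algorithm has read.

\begin{lemma}\label{lem:rate}
For every test matrix,
\[
\Pr\Bigl\{\text{the run is regular and }\sum_{\lambda\in\cW}\log f(\lambda)>3(K+1)b\Bigr\}\le\frac1k .
\]
\end{lemma}

\begin{proof}
Fix the seed. For a prescribed vector $y\in\R^K$ of answers, $C$ and $D$ are fixed, and \eqref{eq:run} defines $X=X(y,G)$. Its row belonging to $\lambda\in\cW$ is
\[
X_\lambda=D_\lambda(I-\lambda C)^{-1}+\eps G_\lambda H(\lambda).
\]
These rows are independent. Markov's inequality and (F3) give
\begin{equation}\label{eq:smallball}
\Pr_G\{\|X(y,G)\|_F^2\le N\}
\le e^{1/2}\,\EE\exp\Bigl(-\frac1{2N}\sum_{\lambda\in\cW}\|X_\lambda\|^2\Bigr)
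\le e^{1/2}\prod_{\lambda\in\cW}f(\lambda)^{-1/2}.
\end{equation}
In the actual run, condition on $G$ and the other product errors. Each answer is then Gaussian with variance $\eps^2$ given the earlier ones, so the joint density of the answers is at most $\eps^{-K}$. By Fubini's theorem, the probability in the lemma is at most $\eps^{-K}$ times the integral of \eqref{eq:smallball} over those $y\in[-3,3]^K$ for which $\sum_\lambda\log f(\lambda)>3(K+1)b$. This is at most $(6/\eps)^Ke^{1/2-3(K+1)b/2}\le1/k$.
\end{proof}

We now pass from the outer eigenvalues to the cluster. The matrix
\[
Q=(\Delta C)^r
\]
gives the coefficients with which a vector in the cluster, after $r$ multiplications by $B$, enters later operands.

\begin{theorem}\label{thm:amp}
For every test matrix, outside an event of probability at most $1/k$, a regular run satisfies
\begin{equation}\label{eq:amp}
\log\det\bigl(I+\eps_0^{-2}Q^TQ\bigr)\le1+r\Theta,\qquad
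\Theta=\frac{3(K+1)b}{p_1}+2N\eta^J+3 .
\end{equation}
\end{theorem}

\begin{proof}
Exclude the event of Lemma~\ref{lem:rate}. Lemmas~\ref{lem:outer} and~\ref{lem:zeros} give $\log f(x)\le\Theta-2$ for real $|x|\le N\rho$. By the Cauchy--Binet formula, $\det(I+\eps_0^2H(z)^HH(z))$ is the squared norm of the vector of maximal minors of
$\left[\begin{smallmatrix}I-zC\\ \eps_0C\end{smallmatrix}\right]$.
This vector is a polynomial of degree at most $N$, so (F1) yields
\begin{equation}\label{eq:disc}
\det\bigl(I+\eps_0^2H(z)^HH(z)\bigr)\le e^\Theta\qquad(|z|\le\rho).
\end{equation}

Put $\widetilde H(z)=\eps_0H(\rho z)$, and use (F2) to write $I+\widetilde H^H\widetilde H=V^HV$ on $|z|=1$. The functions $V^{-1}$ and $\widetilde HV^{-1}$ are analytic on the closed unit disc and have norm at most one on its boundary. By \eqref{eq:disc} and the maximum principle, $|\det V(0)|\le e^{\Theta/2}$.

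For an analytic matrix function $\Phi$, let $\cT(\Phi)$ be the block lower triangular Toeplitz matrix formed from its first $r$ Taylor coefficients. The map $\cT$ is multiplicative, and Parseval's identity gives $\|\cT(\Phi)\|\le\max_{|z|=1}\|\Phi(z)\|$. Hence all singular values of $\cT(V)$ are at least one, and their product is $|\det V(0)|^r\le e^{r\Theta/2}$.

Since $\cT(\widetilde H)=\cT(\widetilde HV^{-1})\cT(V)$, the ordered singular values of $\cT(\widetilde H)$ are at most those of $\cT(V)$. The same holds for the singular values $s_1,\dots,s_N$ of its lower left block, which is $\eps_0\rho^{r-1}C^r$. Therefore
\[
\sum_{i=1}^N\log^+s_i\le r\Theta/2 .
\]
The matrix $Q/\eps_0$ is this block multiplied by
\[
\frac{\Delta^r}{\eps_0^2\rho^{r-1}}\le\frac{N\delta^{r/6}}{\eps^2}\le N\eps\le N^{-1/2}.
\]
Here we used $\Delta/\rho\le\delta^{1/6}$ and $r\gamma\ge18$. Summing $\log(1+s_i^2/N)\le1/N+2\log^+s_i$ over $i$ proves \eqref{eq:amp}.
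\end{proof}

\section{A lower bound on the number of inner products}\label{sec:lower}

\subsection{Splitting a run into two parts}

Partition $B$ after its $r$th block:
\[
B=\begin{bmatrix}B_1&\frac14E_1E_2^T\\ \frac14E_2E_1^T&B_2\end{bmatrix}.
\]
The matrices $E_1,E_2\in\R^{rd\times d}$ select the last block of the first half and the first block of the second half. The matrix $B_i$ depends only on $\xi_i$. By the block tridiagonal structure,
\begin{equation}\label{eq:local}
E_i^TB_i^l\ \text{ does not depend on $\xi_i$ for }0\le l<r .
\end{equation}
Let $X_i,D_i,G_i$ consist of the rows of $X,D,G$ that belong to $B_i$. Put $G_i^0=(I-E_iE_i^T)G_i$ and
\begin{equation}\label{eq:Y}
Y_1=\tfrac\Delta4E_2^TX_2+\eps E_1^TG_1,\qquad
Y_2=\tfrac\Delta4E_1^TX_1+\eps E_2^TG_2 .
\end{equation}
Then \eqref{eq:run} gives
\begin{equation}\label{eq:half}
X_i=R_i+\Delta B_iX_iC,\qquad R_i=D_i+(\eps G_i^0+E_iY_i)C .
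\end{equation}

We also split the vector of answers as $u_1+u_2$ with $u_1,u_2\in\R^K$. The entries of $u_2$ are the contributions of the rows in $X_2$ to the inner products, and those of $u_1$ are the contributions of all other coordinates. Each entry receives one of the two $\mathcal N(0,\eps^2/2)$ errors. In a regular run all these entries lie in $[-2,2]$.

Call $\Pi=(u_1,u_2,Y_1,Y_2)$ the \emph{record} of the run. Let $\omega$ consist of the seed and all product errors, including the added columns of $G$, except for $E_1^TG_1$ and $E_2^TG_2$. The output is a function of $\omega$ and $\Pi$.

\begin{lemma}\label{lem:record}
For fixed $\omega$, the density of $\Pi$ given $(\xi_1,\xi_2)$ has the form
\begin{equation}\label{eq:product}
\varphi(\Pi\mid\xi_1,\xi_2)=\alpha_1(\Pi,\xi_1)\,\alpha_2(\Pi,\xi_2),\qquad \alpha_1,\alpha_2>0 .
\end{equation}
There is a probability density $\varphi_0$, depending on $\omega$ but not on $(\xi_1,\xi_2)$, such that every regular run satisfying \eqref{eq:amp} has
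\begin{equation}\label{eq:ratio}
\varphi(\Pi\mid\xi_1,\xi_2)\le e^L\varphi_0(\Pi),\qquad L=70c\gamma^3k^2b .
\end{equation}
\end{lemma}

\begin{proof}
List the entries of $\Pi$ in the order in which they are generated. Given the earlier entries, each is Gaussian with a fixed variance. By \eqref{eq:Y} and \eqref{eq:half}, the mean of an entry of $Y_2$ or $u_1$ depends only on $\omega$, the earlier entries and $\xi_1$. The mean of an entry of $Y_1$ or $u_2$ depends only on $\omega$, the earlier entries and $\xi_2$. The passage from this list to $\Pi$ is a bijection that permutes coordinates on each of finitely many measurable pieces, so it preserves Lebesgue measure. Multiplying the conditional densities proves \eqref{eq:product}.

Iterating \eqref{eq:half} $r$ times gives
\[
E_i^TX_i=U_i+E_i^TB_i^rX_iQ,\qquad U_i=\sum_{l=0}^{r-1}E_i^TB_i^lR_i(\Delta C)^l .
\]
By \eqref{eq:local}, $U_i$ is a function of $\omega$ and $\Pi$ alone. Define the $2d\times N$ matrix
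\begin{equation}\label{eq:Z}
Z=\begin{bmatrix}Y_1-\frac\Delta4U_2\\ Y_2-\frac\Delta4U_1\end{bmatrix}
=\eps\begin{bmatrix}E_1^TG_1\\E_2^TG_2\end{bmatrix}+WQ,\qquad
W=\frac\Delta4\begin{bmatrix}E_2^TB_2^rX_2\\E_1^TB_1^rX_1\end{bmatrix}.
\end{equation}
In a regular run, $\|W\|_F^2\le N$. For fixed $u_1,u_2$, the matrices $C,D,Q$ are fixed, and $(Y_1,Y_2)\mapsto Z$ is affine. Since $Y_i$ enters $U_i$ only through products with positive powers of $C$, this map is triangular with unit diagonal. It therefore preserves Lebesgue measure.

Let $\varphi_0$ be the density under which $(u_1,u_2)$ is uniform on $[-2,2]^{2K}$ and, given $(u_1,u_2)$, the rows of $Z$ are independent centered Gaussians with covariance
\[
\Sigma=\eps^2I+NQ^TQ=\eps^2(I+\eps_0^{-2}Q^TQ).
\]
Such a Gaussian mixture is a standard comparison density in online regression \cite{KN}. By \eqref{eq:Z}, each row of $Z$ has the form $z=\eps g+wQ$. The formula for the solution of least norm of an underdetermined system gives
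\[
z\Sigma^{-1}z^T\le\|g\|^2+\|w\|^2/N .
\]
This row contributes the factor $(2\pi\eps^2)^{-N/2}e^{-\|g\|^2/2}$ to $\varphi$. The ratio of this factor to the corresponding one in $\varphi_0$ is thus at most
\[
e^{\|w\|^2/(2N)}\det(I+\eps_0^{-2}Q^TQ)^{1/2}.
\]
Each entry of $u_1$ and $u_2$ contributes a ratio of at most $4/\eps$. Using \eqref{eq:amp}, $rd\le k/2$ and \eqref{eq:params}, we obtain for large $k$
\begin{align*}
\log\frac{\varphi}{\varphi_0}
&\le2K\log\frac4\eps+\frac12+d(1+r\Theta)\\
&\le7Kb+4b+54c\gamma^3k^2b+3k\ \le\ L.\qedhere
\end{align*}
\end{proof}

\subsection{The main theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $0<\gamma\le1$ there is a $k_0$ with the following property. Let $k\ge k_0$, $n\ge4k$, $\delta=\eps^\gamma\le n^{-100}$ and $c=10^{-7}$. Consider a vector algorithm at noise level $\eps$ that uses at most $c\gamma^3k^2$ inner products and at most $T$ products, where either
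\begin{itemize}
\item[\rm(a)] $T\le c\gamma^3k^2$, or
\item[\rm(b)] $T\le\delta^{-1/100}$ and $\log(1/\eps)\le k^{1/5}$.
\end{itemize}
Then there is an $A\in\cS(n,k,\delta)$ on which the algorithm succeeds with probability at most $6/k$.
\end{theorem}

\begin{proof}
Choose $\xi_1,\xi_2$ independently and uniformly. It suffices to bound the average probability of success. Let $\mathcal E$ be the event that both \eqref{eq:decode} and \eqref{eq:ratio} hold. By \eqref{eq:regular}, Theorem~\ref{thm:amp} and Lemmas~\ref{lem:cluster} and~\ref{lem:record},
\begin{equation}\label{eq:succ}
\Pr\{\text{success}\}\le2/k+\Pr(\mathcal E).
\end{equation}

Fix $\omega$, and let $\bar\alpha_i(\Pi)$ be the average of $\alpha_i(\Pi,\xi_i)$ over $\xi_i$. The density of $\Pi$ is $\bar\alpha_1\bar\alpha_2$. Given $\Pi$, the vectors $\xi_1,\xi_2$ are independent, with densities $\alpha_i/\bar\alpha_i$ relative to the uniform distribution. Each of the events
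\[
\bar\alpha_1\bar\alpha_2<\varphi_0/k,\qquad \alpha_1<\bar\alpha_1/k,\qquad \alpha_2<\bar\alpha_2/k
\]
has probability at most $1/k$. Outside them, \eqref{eq:ratio} implies $\alpha_i/\bar\alpha_i\le k^2e^L$ for $i=1,2$.

Fix $\Pi$ as well. Let $w_i(\xi_i)$ equal $\alpha_i/\bar\alpha_i$ where this ratio is at most $k^2e^L$, and zero elsewhere. With $\EE$ denoting the uniform average, $\EE w_i\le1$ and $\EE w_i^2\le k^2e^L$. For $1\le h<P$, the matrix with entries $P^{-\nu/2}\exp(2\pi\mi h\,\xi_1^T\xi_2/P)$ is unitary. Writing $F=\xi_1^T\xi_2+F_1(\xi_1)+F_2(\xi_2)$, we deduce that
\[
\bigl|\EE\bigl[w_1w_2\,e^{2\pi\mi hF/P}\bigr]\bigr|
\le P^{-\nu/2}(\EE w_1^2\,\EE w_2^2)^{1/2}\le k^2e^LP^{-\nu/2}.
\]
Fourier inversion modulo $P$ then gives, for every integer $t$,
\[
\EE\bigl[w_1w_2\,\mathbf 1\{F\equiv t\ (\mathrm{mod}\ P)\}\bigr]\le P^{-1}+k^2e^LP^{-\nu/2}.
\]
The output is fixed by $\omega$ and $\Pi$, so \eqref{eq:decode} allows only five values of $F$. Averaging over $\Pi$ and $\omega$ yields
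\[
\Pr(\mathcal E)\le3/k+5/P+5k^2e^LP^{-\nu/2}.
\]
Since $r\le19/\gamma$, we have $d(d-1)\ge(\gamma k/40)^2$ for large $k$. Also $\log P\ge\gamma b/8$. Hence
\[
\frac\nu2\log P\ge\frac{\gamma^3k^2b}{51200}\ge2L ,
\]
and $\Pr(\mathcal E)\le4/k$ for large $k$. Together with \eqref{eq:succ}, this proves the theorem.
\end{proof}

\begin{remark}
The model is invariant under orthogonal changes of coordinates. The test matrices may therefore be replaced by $UAU^T$ for any fixed orthogonal $U$, even one known to the algorithm. The proof also applies to the symmetric matrices $\diag\{S,0\}$ and their $k$ largest eigenvalues. In that case each operand contributes one column to $X$ instead of two.
\end{remark}

\subsection{Rounding errors}

In the \emph{normwise model with precision $u$}, an algorithm may load explicit vectors and use operands of any size. It computes products $Ax$, inner products $x^Ty$ and updates $\alpha x+\beta y$ with errors of norm at most
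\[
u\|x\|,\qquad u\|x\|\|y\|,\qquad u(|\alpha|\|x\|+|\beta|\|y\|),
\]
respectively. As before, it sees only the values of the inner products. Call it \emph{reliable} if it finds $\sigma_1,\dots,\sigma_k$ to accuracy $\delta$ with probability at least $1/2$, for every $A\in\cS(n,k,\delta)$ and every rule that chooses errors within these bounds as the run proceeds. This is the kind of guarantee that a normwise rounding error analysis provides.

\begin{corollary}\label{cor:fl}
Let $0<\gamma\le1$, $n\ge4k$ and $\delta=u^\gamma\le n^{-100}$, with $k$ sufficiently large in terms of $\gamma$. In the worst case, every reliable algorithm uses more than $c\gamma^3k^2/64$ products, inner products and updates in total.
\end{corollary}

\begin{proof}
Suppose that a reliable algorithm uses at most this many operations. We simulate it at noise level $\eps=u^4$, with at most one product and one inner product per operation. By Markov's inequality, all Gaussian errors have norm at most $u^3$, except with probability at most $k^2nu^2\le1/k$. Assume that this is so.

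Represent each nonzero vector $x$ as $\mu_x\hat x$, where $\mu_x>0$ is known and $1/2\le\|\hat x\|\le1$. For an explicit vector this costs nothing. The inner product of $\hat x$ and $\hat y$ gives $x^Ty$ with error at most $4u^3\|x\|\|y\|$, which is allowed.

For an update, put $\mu=|\alpha|\mu_x+|\beta|\mu_y$ and $z=(\alpha x+\beta y)/\mu$, omitting zero terms. For a product, put $\mu=2\mu_x$ and $z=(A\hat x+\eps g)/2$. In both cases $\|z\|\le1$, the vector $\mu z$ is within $\mu u^3/2$ of the exact result, and an error of $\mu u/4$ is allowed. Obtain an estimate $s$ of $\|z\|^2$ by one inner product. If $s\le u^2/100$, then $\|z\|\le u/8$, and we may return zero. Otherwise return $\mu z$, represented by $3z/(4\sqrt s)$, whose norm lies in $[1/2,1]$.

The simulation thus succeeds with probability at least $1/2-1/k$ on every matrix of the class. Since $\delta=\eps^{\gamma/4}$, this contradicts Theorem~\ref{thm:main}(a).
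\end{proof}

\begin{remark}
Running SSLBD for $O(k)$ steps with full reorthogonalization takes $O(k^2)$ vector operations. Under the assumptions of Corollary~\ref{cor:fl}, no reliable algorithm lowers this count in the worst case by more than a factor depending on $\gamma$. This covers partial and selective reorthogonalization with any rule for choosing the vectors, and also methods that maintain no orthogonality. It does not preclude large savings on particular matrices.
\end{remark}

\section{Sharpness of the bounds}\label{sec:sharp}

We show that the quadratic order is attained when $k$ is proportional to $n$. We also show that the limit on the number of products in Theorem~\ref{thm:main}(b) cannot be raised to an arbitrary power of $1/\delta$.

\begin{proposition}\label{prop:sharp}
Assume \eqref{eq:standing}. In each of the following cases there is a vector algorithm that succeeds on every $A\in\cS(n,k,\delta)$ with probability $1-O(1/n)$.
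\begin{itemize}
\item[\rm(i)] If $\delta\ge n^2\eps$, it uses $n$ products and $n(n-1)/2$ inner products.
\item[\rm(ii)] If $\gamma\le1/4$, it uses at most $\delta^{-2}$ products and $O(k\log(1/\delta))$ inner products.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Multiply $A$ by the coordinate vectors, halve the results, and read the entries above the diagonal. Each entry of $A$ is obtained with an error of variance $5\eps^2$. With probability $1-O(n^{-2})$, the resulting skew-symmetric matrix is within $n^2\eps$ of $A$. Weyl's inequality completes the proof.

(ii) Let $q$ be a uniformly random unit vector. With probability $1-O(1/n)$, its projection on each of the at most $2k$ eigenplanes has norm at least $n^{-2}$, and all errors below have norm at most $\eps\delta^{-1/10}$. Put $m=\lceil n^3/\delta\rceil$ and compute
\[
y_0=q,\qquad y_1=Aq,\qquad y_{j+1}=2Ay_j+y_{j-1}\quad(j<m),
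\]
halving vectors before using them as operands. In exact arithmetic, $y_j=\mi^j\chi_j(-\mi A)q$. Errors propagate through Chebyshev polynomials of the second kind, so each $y_j$ has error $O(m^2\eps\delta^{-1/10})$.

For $h\ge\delta/2$ and $t\in[0,1]$, let $\phi_{t,h}(x)=\max\{0,1-\bigl||x|-t\bigr|/h\}$. Jackson's theorem \cite{DL} approximates a function with Lipschitz constant $1/h$ on $[-1,1]$ to within $O(1/(hm))$ by a polynomial of degree $m$. Here the error is $O(n^{-3})$, the polynomial can be taken even, and its Chebyshev coefficients are $O(1)$. Since $m^3\eps\delta^{-1/10}=O(\delta^{4/5})$, one inner product gives $\|\phi_{t,h}(-\mi A)q\|$ to within $O(n^{-3})$.

Mark $t\in h\mathbb Z\cap[0,1]$ if this estimate is at least $n^{-2}/4$. A marked point is within $h$ of some $\sigma_j$ or of zero, so only $O(k)$ points are marked. A tested point within $h/2$ of a nonzero $\sigma_j$ is always marked. Start with $h=1$ and halve $h$ until $h\le\delta$, each time testing only the points within the previous spacing of a previously marked point. Each level costs $O(k)$ inner products. At the end, the gap condition separates the marked points into groups: one for each nonzero $\sigma_j$, and possibly one near zero. Output one point from each nonzero group in decreasing order, followed by zeros if necessary.
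\end{proof}

For example, take $k=\lfloor n/4\rfloor$ and a fixed $\gamma\le1/4$, and suppose that $\delta\le n^{-100}$ and $\log(1/\eps)\le k^{1/5}$. The number of inner products needed on $\cS(n,k,\delta)$ is then as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Operations & Products allowed & Inner products\\
\hline
exact & $n+1$ & at most $n+1$\\
inexact & any number from $n$ to $\delta^{-1/100}$ & of order $n^2$\\
inexact & $\delta^{-2}$ & $O(n\log(1/\delta))$\\
\hline
\end{tabular}
\end{center}

\section{Conclusions}\label{sec:concl}

For accuracy $\delta=\eps^\gamma\le n^{-100}$, the linear cost of the exact Lanczos process cannot be retained by any algorithm that uses inexact products, inexact inner products and linear combinations. The $k$ largest eigenvalue pairs cost $\Omega(\gamma^3k^2)$ operations in the worst case, even if no eigenvector or orthogonal basis is requested. When $\log(1/\eps)\le k^{1/5}$, additional products replace the inner products only if their number is a power of $1/\delta$.

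Several questions remain. We do not know the best dependence on $\gamma$, or the best exponents in place of $100$ and $1/100$. The error model is normwise, so the results do not describe a specific rounding mode applied to a structured matrix. The model also does not allow a known matrix, such as a preconditioner or a coordinate projection, to be applied to a stored vector free of charge. Whether a quadratic bound survives that additional operation is open.

\end{document}
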